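# Jointly Optimal Risk-Sensitive Scheduling and Estimation of Autoregressive Markov Processes over Finite and Infinite Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports a Gaussian autoregressive process to a remote estimator over a Markovian channel. The cost is the expected exponential of $\gamma$ times the accumulated transmission energy and squared error. Dutta and Singh fixed a Kalman-like estimator and proved that a threshold scheduler is optimal over a finite horizon. They left open joint optimization with the estimator, and the infinite horizon. We solve both problems. The Kalman-like estimator and a threshold scheduler are optimal among all scheduler–estimator pairs whenever $\gamma$ is below an explicit level $\gamma_T$. On a Gilbert–Elliott channel with transition probabilities in $(0,1)$, this covers every case in which some pair has finite cost. For source gain $a>0$ and noise variance $\sigma^2$, the long-run cost on that channel is finite exactly when $a+\sigma\sqrt{2\gamma}\le1$, and a stationary threshold is then jointly optimal. If the inequality is strict, the same threshold has bounded excess logarithmic cost over all horizons. The results allow finite-state channels, several power levels and isotropic vector sources. Finally, on a lossless channel the Kalman-like estimator can be strictly suboptimal with $\gamma/\gamma_T$ arbitrarily close to one.

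## I. Introduction

We study a sensor that pays for each packet it sends, and a remote estimator that must track the source from the packets that arrive. The absence of a packet is itself informative. For example, the sensor could stay silent mainly when the error is positive, and the estimator could respond to silence by raising its estimate. Optimizing the scheduler for one fixed estimator does not rule out gains from such an agreement. We determine whether these gains exist when the cost is risk-sensitive.

### A. Risk-Sensitive Joint Design

For an accumulated cost $D$ and $\gamma>0$, the risk-sensitive criterion is $\gamma^{-1}\log\mathbb E e^{\gamma D}$. It gives extra weight to expensive trajectories, such as those containing a long burst of packet losses.

This weighting matters for joint design. With a risk-neutral cost, biasing the estimate is useless because the error has a symmetric unimodal density. The exponential weight moves mass away from the origin and can destroy unimodality. We show that a biased estimate can then be better, but that this never happens while the unobserved source has finite cost.

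### B. Literature Review

*Risk-sensitive control:* Exponential criteria go back to [2] for Markov decision processes (MDPs) and to [3] for linear Gaussian systems. The breakdown of the cost at a critical risk level is classical [4]. The use of optimality inequalities for the risk-sensitive average cost is developed in [5].

*Remote estimation, risk-neutral objective:* Lipsa and Martins [7], building on the majorization method of [6], proved joint optimality of a threshold scheduler and a Kalman-like estimator for scalar sources. Extensions cover energy harvesting and isotropic vector sources [8], and power control over Markovian channels [9], [10]. Recent work treats joint design with a hidden Gilbert–Elliott state [11], and scheduling over hybrid channels [12]. All of these works have additive costs.

*Remote estimation, risk-sensitive objective:* Optimal estimators are derived in [13] for uninterrupted observations and in [14] for a prescribed trigger. The closest work is that of Dutta and Singh [1]. They use the folding construction of [15] to prove a threshold theorem for a scalar source, a Gilbert–Elliott channel, a fixed estimator and a finite horizon. We know of no earlier joint optimality or infinite-horizon theorem for this criterion.

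### C. Contributions

There are two obstacles to extending [1].

C1) The majorization order used for additive costs is not preserved when a value function is multiplied by $e^{\gamma|x-\hat x|^2}$.

C2) The value functions can grow like the exponential of a quadratic, and can be infinite. The long-run problem therefore needs estimates that are uniform in the horizon.

We obtain the following results.

(1) We introduce an order that compares a rearranged value function with a symmetric one through a Gaussian-weighted relative entropy. Every step of the multiplicative Bellman recursion preserves it (Proposition 1). This resolves C1) and gives joint optimality (Theorem 1).

(2) We identify when the long-run cost is finite and construct a jointly optimal stationary threshold policy, including at the critical risk level. Below that level its excess logarithmic cost is bounded uniformly in the horizon (Theorem 2). This resolves C2).

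(3) We show that the range of $\gamma$ in Theorem 1 cannot be enlarged by any constant factor (Theorem 3).

*Notation:* $|\cdot|$ is the Euclidean norm and $\operatorname{vol}$ is Lebesgue measure. The letter $B$ denotes a ball of finite positive radius centered at the origin, and $B_s$ has radius $s$. A function is *radially increasing* (*decreasing*) if it is a non-decreasing (non-increasing) function of $|z|$.

## II. Problem Formulation

### A. System Model

The source takes values in $\mathbb R^d$ and satisfies
$$x(t+1)=Ax(t)+w(t),\qquad x(0)=0. \tag{1}$$
Here $A^\top A=a^2I$ with $a\ge0$, and the $w(t)$ are i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Every scalar source has this form. We write $w$ for a generic noise vector and $\omega$ for its density.

The channel state $c(t)$ is a Markov chain on a finite set $\mathcal C$, with transition probabilities $p_{cc'}$ and a given initial state. At each time $t\ge1$ the sensor selects $u(t)$ from a finite set $\{0,1,\dots,\bar u\}$. Action $u$ has price $\lambda(u)\ge0$ and loss probability $q(c,u)$. Action $0$ is silence, so $\lambda(0)=0$ and $q(c,0)=1$.

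The estimator receives $y(t)=x(t)$ if $\eta(t)>q(c(t),u(t))$, and $y(t)=\varnothing$ otherwise. The $\eta(t)$ are i.i.d. uniform on $(0,1)$, and the processes $w,c,\eta$ are independent.

The sensor and the estimator have the information
$$\mathcal I^s(t)=\big(\{x(s),c(s)\}_{s\le t},\{u(s),y(s)\}_{s<t}\big),\qquad \mathcal I^e(t)=\big(\{c(s)\}_{s\le t},\{y(s)\}_{s\le t}\big).$$
A scheduler $\phi$ and an estimator $\psi$ are arbitrary sequences of Borel maps, with $u(t)=\phi_t(\mathcal I^s(t))$ and $\hat x(t)=\psi_t(\mathcal I^e(t))$. Our lower bounds extend to randomized pairs by conditioning on the random seed. The optimal estimator will not use the channel states.

The *Gilbert–Elliott model* has $c,u\in\{0,1\}$, $q(c,u)=1-cu$ and $\lambda(1)=\lambda>0$. With $d=1$ it is the model of [1], whose error process also starts at zero.

**Definition 1 (Outages).** The channel *has outages* if every state $c$ has a successor $c'$ with $p_{cc'}>0$ and $\min_u q(c',u)>0$.

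The Gilbert–Elliott model has outages whenever $p_{10}>0$ and $p_{01}<1$.

### B. Risk-Sensitive Cost

Let
$$D_T=\sum_{t=1}^T\big(\lambda(u(t))+|x(t)-\hat x(t)|^2\big),\qquad J_T(\phi,\psi)=\mathbb E e^{\gamma D_T}. \tag{2}$$
The finite-horizon problem is to attain $J_T^\star=\inf_{\phi,\psi}J_T(\phi,\psi)$. The infinite-horizon problem is to minimize $\limsup_T(\gamma T)^{-1}\log J_T(\phi,\psi)$.

We first determine when these costs are finite. Let $k\ge0$ satisfy $\nu:=1-2\sigma^2k>0$. Completing the square gives
$$e^{k|y|^2}\omega(y-v)=e^{k|v|^2/\nu}\,\tilde\omega(y-v/\nu),\qquad \tilde\omega(y):=(2\pi\sigma^2)^{-d/2}e^{-\nu|y|^2/(2\sigma^2)}. \tag{3}$$
Hence $\mathbb E e^{k|v+w|^2}=\nu^{-d/2}e^{k|v|^2/\nu}$. This expectation is infinite when $\nu\le0$.

With $z_0=0$, define
$$\gamma_T=\frac1{2\sigma^2}\min_{z\in\mathbb R^T\setminus\{0\}}\frac{\sum_{t=1}^T(z_t-az_{t-1})^2}{\sum_{t=1}^Tz_t^2}. \tag{4}$$
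Also define, for as long as $\kappa_n<1$,
$$k_1=\gamma,\qquad \kappa_n=2\sigma^2k_n,\qquad k_{n+1}=\gamma+\frac{a^2k_n}{1-\kappa_n}. \tag{5}$$

**Lemma 1.**

a) We have $\gamma<\gamma_T$ if and only if $\kappa_1,\dots,\kappa_T<1$. In that case
$$\mathbb E e^{\gamma\sum_{t=1}^T|x(t)|^2}=\prod_{n=1}^T(1-\kappa_n)^{-d/2},$$
and otherwise this expectation is infinite.

b) We have $\gamma<\gamma_T$ for all $T$ if and only if
$$a+\sigma\sqrt{2\gamma}\le1\quad\text{and}\quad2\sigma^2\gamma<1. \tag{6}$$
In that case $k_n\uparrow k_\infty\le\gamma/(1-a)$ and $\kappa_\infty:=2\sigma^2k_\infty<1$. The convergence is geometric if $a+\sigma\sqrt{2\gamma}<1$.

c) If the channel has outages and $\gamma\ge\gamma_T$, then $J_T(\phi,\psi)=\infty$ for every pair.

*Proof.* a) Write $A=aO$ with $O$ orthogonal. The coordinate paths of $O^{-t}x(t)$ are independent, and each has density proportional to $\exp(-\sum_t(z_t-az_{t-1})^2/2\sigma^2)$. So the expectation is finite exactly when $\gamma<\gamma_T$. Integrating out $x(T),\dots,x(1)$ in turn with (3) gives the second criterion and the product.

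b) The case $a=0$ is immediate, so let $a>0$. The sequence $\kappa_n$ is increasing. If it stays below $1$, its limit is below $1$, since otherwise (5) would diverge. With $\nu=1-\kappa_\infty$, the fixed-point equation gives
$$\gamma/k_\infty=1-a^2/\nu,\qquad \kappa_1=1+a^2-\nu-a^2/\nu\le(1-a)^2.$$
The first identity forces $a<1$, and the second then gives (6).

Conversely, under (6) we have $\kappa_1\le(1-a)^2\le 1-a$. If $\kappa_n\le1-a$, then $\kappa_{n+1}\le(1-a)^2+a(1-a)=1-a$. Thus all $\kappa_n<1$ and $\nu\ge a$, which gives $\gamma/k_\infty\ge1-a$. If $\kappa_1<(1-a)^2$, then $\nu>a$, and the recursion has slope at most $a^2/\nu^2<1$ on $[0,\kappa_\infty]$.

c) Fix a channel path of positive probability along which $\min_uq(c(t),u)>0$ for $1\le t\le T$. Consider the event that this path occurs and $\eta(t)\le\min_uq(c(t),u)$ for all these $t$. It has positive probability and is independent of the source. On it nothing is delivered, so the estimates are constants $\alpha_t$. By convexity and the symmetry of the source,
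$$\mathbb E e^{\gamma\sum_t|x(t)-\alpha_t|^2}\ge\mathbb E e^{\gamma\sum_t|x(t)|^2}=\infty.\qquad∎$$

## III. MDP Formulation

Section III-A solves the MDP obtained by fixing the Kalman-like estimator. Section III-B shows that its value is a lower bound for every other estimator.

### A. Value Iteration

The *Kalman-like estimator* $\psi^K$ has $\hat x(0)=0$ and
$$\hat x(t)=\begin{cases}A\hat x(t-1),&y(t)=\varnothing,\\ y(t),&\text{otherwise.}\end{cases} \tag{7}$$
Under $\psi^K$, let $e(t)=x(t)-\hat x(t)$ and
$$\Delta(t)=x(t)-A\hat x(t-1)=Ae(t-1)+w(t-1).$$
Then $e(t)=0$ after a delivery, and $e(t)=\Delta(t)$ otherwise. Define
$$F_c(H,K)=\min_u e^{\gamma\lambda(u)}\big[q(c,u)H+(1-q(c,u))K\big], \tag{8}$$
$$(\mathcal TU)(z,c)=\sum_{c'}p_{cc'}\,\mathbb E F_{c'}\big(e^{\gamma|Az+w|^2}U(Az+w,c'),\,U(0,c')\big). \tag{9}$$
The operator $\mathcal T$ is monotone and positively homogeneous. Its iterates are $U_0=1$ and $U_n=\mathcal TU_{n-1}$.

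The *greedy rule for $U$* selects, at $(\Delta,c)$, the smallest minimizer in $F_c(e^{\gamma|\Delta|^2}U(\Delta,c),U(0,c))$. Let $\mathcal F_t$ be generated by $x,c,u,y$ up to time $t$. Under $\psi^K$ and any scheduler,
$$\mathbb E\big[e^{\gamma D_t}U(e(t),c(t))\mid\mathcal F_{t-1}\big]\ge e^{\gamma D_{t-1}}(\mathcal TU)(e(t-1),c(t-1)), \tag{10}$$
with equality if $u(t)$ is greedy for $U$. Let $\phi^\star$ be greedy for $U_{T-t}$ at time $t$. Iterating (10) gives
$$J_T(\phi^\star,\psi^K)=U_T(0,c(0)). \tag{11}$$

We need both monotonicity of the iterates and a limit on how fast they increase.

**Definition 2 (Function classes).** For $k\ge0$, let $\mathcal G_k$ consist of the radially increasing $g:\mathbb R^d\to(0,\infty)$ such that $e^{-k|z|^2}g(z)$ is radially decreasing. Let $\mathcal H_k$ consist of the Borel functions $f$ such that $C^{-1}\le f(z)\le Ce^{k|z|^2+C|z|}$ for some $C>0$.

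Functions in $\mathcal G_k$ are continuous, and $\mathcal G_k\subset\mathcal H_k$. The Bellman recursion is built from the following operations, each of which changes the index $k$ to an index $k'$. In them $b\in\mathbb R^d$ is an arbitrary shift.

- **O1)** $f\mapsto e^{\gamma|z-b|^2}f(z)$, with $k'=k+\gamma$.
- **O2)** $f\mapsto F_c(f(z),K)$ for a constant $K>0$, with $k'=k$.
- **O3)** $(f_j)_j\mapsto\sum_jp_j\,\mathbb Ef_j(Mz+b+w)$, with $k'=m^2k/\nu$. Here $(p_j)$ is a finite probability vector, $M^\top M=m^2I$ with $m\ge0$, and we require $\nu=1-2\sigma^2k>0$.

**Lemma 2.** Each operation maps $\mathcal H_k$ into $\mathcal H_{k'}$. With $b=0$, it maps $\mathcal G_k$ into $\mathcal G_{k'}$. Consequently, if $\gamma<\gamma_T$, then $U_n(\cdot,c)\in\mathcal G_{k_{n+1}-\gamma}$ for $0\le n\le T$.

*Proof.* The claims for O1) are immediate.

For O2), the map $H\mapsto F_c(H,K)$ is non-decreasing, positive for $H>0$, and at most $H$. By (8), $F_c(H,K)/H$ is non-increasing. Therefore $e^{-k|z|^2}F_c(g,K)$ is the product of the radially decreasing functions $e^{-k|z|^2}g$ and $F_c(g,K)/g$.

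For O3), the growth bound follows from (3). If $g_j\in\mathcal G_k$, then $\mathbb Eg_j(Mz+w)=\mathbb Eg_j(mz+w)$ is radially increasing by Lemma 4a) in the Appendix. Also, by (3),
$$e^{-k'|z|^2}\,\mathbb Eg_j(mz+w)=\int\tilde\omega(y-mz/\nu)\,e^{-k|y|^2}g_j(y)\,dy,$$
which is radially decreasing by the same lemma.

The last claim follows by induction from (5), because (9) applies O1), O2) and O3) in that order. ∎

### B. Rearranging the MDP

The value functions for a general estimator need not be even, so they cannot be folded. We rearrange them instead. For a Borel function $f$ that is locally bounded and bounded below, let
$$f^\#(z)=\inf\big\{\ell:\operatorname{vol}\{f<\ell\}>\operatorname{vol}B_{|z|}\big\}.$$
The set $\{f^\#<\ell\}$ is the centered open ball, possibly empty or all of $\mathbb R^d$, with the same volume as $\{f<\ell\}$. Thus $f^\#$ is radially increasing. Rearrangement preserves pointwise inequalities, so it maps $\mathcal H_k$ into itself.

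**Definition 3 (Comparison order).** For $f\in\mathcal H_k$ and $g\in\mathcal G_k$, write $f\succeq_kg$ if
$$\int_Be^{-k|z|^2}g(z)\log\frac{f^\#(z)}{g(z)}\,dz\ge0\qquad\text{for every }B. \tag{12}$$

The next proposition is the main step. Its use of Riesz's inequality follows the risk-neutral literature [6]–[8]. Its use of Jensen's inequality is the elementary half of the variational formula for exponential integrals [16].

**Proposition 1.** Suppose that $f\succeq_kg$, or in the case of O3), that $f_j\succeq_kg_j$ for every $j$. Let $\bar f$ be the result of applying one of O1)–O3) to $f$ with any shift $b$. Let $\bar g$ be the result of applying the same operation to $g$ with $b=0$. Then $\bar f\succeq_{k'}\bar g$.

*Proof.* *Case O1).* By Lemma 4c), for every $B$,
$$\int_B\log\bar f^\#=\inf_{\operatorname{vol}S=\operatorname{vol}B}\int_S\big(\gamma|z-b|^2+\log f\big)\ge\int_B\big(\gamma|z|^2+\log f^\#\big).$$
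So $\log(\bar f^\#/\bar g)-\log(f^\#/g)$ has a non-negative integral over every $B$. Apply Lemma 4b) with the radially decreasing weight $1_Be^{-k|z|^2}g=1_Be^{-k'|z|^2}\bar g$. This gives
$$\int_Be^{-k'|z|^2}\bar g\log\frac{\bar f^\#}{\bar g}\ge\int_Be^{-k|z|^2}g\log\frac{f^\#}{g}\ge0.$$

*Case O2).* First consider the truncation $H\mapsto H\wedge\ell:=\min(H,\ell)$, where $\ell>0$. The function $r=1_{\{f^\#<\ell\}}\min(1,\ell/g)$ is radially decreasing, and
$$(g\wedge\ell)\log\frac{f^\#\wedge\ell}{g\wedge\ell}\ge r\,g\log\frac{f^\#}{g}.$$
Indeed, where $f^\#\ge\ell$, the left side is non-negative and the right side is zero. Elsewhere we have $f^\#\wedge\ell=f^\#$ and $rg=g\wedge\ell\le g$. Applying Lemma 4b) to (12) with the weight $1_Br$ shows that $f\wedge\ell\succeq_kg\wedge\ell$.

Now $F_c(\cdot,K)$ is concave, non-decreasing and piecewise linear, and it vanishes at $0$. It is therefore a finite sum
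$$F_c(H,K)=\sum_i\beta_i(H\wedge\ell_i),\qquad\beta_i>0,\quad\ell_i\in(0,\infty].$$
We have $\bar f^\#=F_c(f^\#,K)$ by Lemma 4c). The log-sum inequality gives
$$\bar g\log\frac{\bar f^\#}{\bar g}\ge\sum_i\beta_i\,(g\wedge\ell_i)\log\frac{f^\#\wedge\ell_i}{g\wedge\ell_i}.$$
Multiply by $e^{-k|z|^2}$ and integrate over $B$. Each term on the right is then non-negative.

*Case O3).* Put $\tilde f(z)=\sum_jp_j\,\mathbb Ef_j^\#(mz+w)$. We compare $\bar f^\#$ with $\tilde f$, and then $\tilde f$ with $\bar g$.

Lemma 4c) and d) show that $\int_B(\bar f^\#-\tilde f)\ge0$ for every $B$. By Lemma 2, the weight $1_Be^{-k'|z|^2}\bar g/\bar f^\#$ is radially decreasing. Using $\log s\ge1-1/s$ and Lemma 4b), we obtain
$$\int_Be^{-k'|z|^2}\bar g\log\frac{\bar f^\#}{\tilde f}\ge\int_B\frac{e^{-k'|z|^2}\bar g}{\bar f^\#}\,(\bar f^\#-\tilde f)\ge0. \tag{13}$$

For fixed $z$, the weights $p_j\,\omega(y-mz)g_j(y)\,dy/\bar g(z)$ form a probability measure on pairs $(j,y)$. Under this measure, $f_j^\#(y)/g_j(y)$ has mean $\tilde f(z)/\bar g(z)$. Jensen's inequality gives
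$$\bar g(z)\log\frac{\tilde f(z)}{\bar g(z)}\ge\sum_jp_j\int\omega(y-mz)\,g_j(y)\log\frac{f_j^\#(y)}{g_j(y)}\,dy.$$
Multiply by $e^{-k'|z|^2}$, integrate over $B$ and use (3). The result is
$$\int_Be^{-k'|z|^2}\bar g\log\frac{\tilde f}{\bar g}\ge\sum_jp_j\int r(y)\,e^{-k|y|^2}g_j(y)\log\frac{f_j^\#(y)}{g_j(y)}\,dy, \tag{14}$$
where $r(y)=\int_B\tilde\omega(y-mz/\nu)\,dz$. Fubini's theorem applies because $r$ has Gaussian tails and the rest of the integrand is $O(1+|y|^2)$.

The function $r$ is radially decreasing, by Lemma 4a) if $m>0$ and directly if $m=0$. Hence the right side of (14) is non-negative by Lemma 4b) and the hypothesis. Adding (13) and (14) completes the proof. ∎

Now fix an arbitrary estimator $\psi$. Let $h$ be any value of $\mathcal I^e(t)$, let $c$ be its last channel state, and put $n=T-t$. We define functions $W_h$ of the source state by backward recursion. Set $W_h=1$ if $n=0$. Otherwise let $h'=(h,c',\varnothing)$ be the extension of $h$ by channel state $c'$ and no packet, and set
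$$V_{h,c'}(x)=F_{c'}\big(e^{\gamma|x-\psi_{t+1}(h')|^2}W_{h'}(x),\;U_{n-1}(0,c')\big),$$
$$W_h(x)=\sum_{c'}p_{cc'}\,\mathbb EV_{h,c'}(Ax+w). \tag{15}$$
These functions are jointly Borel in $(h,x)$. They describe a system that uses $\psi$ until the next delivery and $\psi^K$ from then on.

**Proposition 2.** If $\gamma<\gamma_T$, then $W_h(x)\ge U_n(0,c)$ for all $h$ and $x$. Moreover, $J_T(\phi,\psi)\ge U_T(0,c(0))$ for every scheduler $\phi$.

*Proof.* We prove the pointwise bound, together with $W_h\succeq_{k_{n+1}-\gamma}U_n(\cdot,c)$, by induction on $n$. Both claims are trivial for $n=0$.

For $n\ge1$, apply Proposition 1 to $W_{h'}$, first with O1) and $b=\psi_{t+1}(h')$, and then with O2). This gives
$$V_{h,c'}\succeq_{k_n}F_{c'}\big(e^{\gamma|\cdot|^2}U_{n-1}(\cdot,c'),\,U_{n-1}(0,c')\big).$$
Since $\kappa_n<1$, we may apply O3). The choice $M=A$, $b=0$ yields $W_h\succeq_{k_{n+1}-\gamma}U_n(\cdot,c)$. The choice $M=0$, $b=Ax$ yields (12) for two constant functions, with values $W_h(x)$ and $U_n(0,c)$. For constants, (12) says that $W_h(x)\ge U_n(0,c)$. This completes the induction.

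Next, run the pair $(\phi,\psi)$ and let $Z_t=e^{\gamma D_t}W_{\mathcal I^e(t)}(x(t))$. Condition on $\mathcal F_t$, on $x(t+1)=x$ and on $c(t+1)=c'$. These determine $h=\mathcal I^e(t)$ and $u=u(t+1)$. With probability $q(c',u)$ nothing arrives, and
$$Z_{t+1}=e^{\gamma D_t+\gamma\lambda(u)}\,e^{\gamma|x-\psi_{t+1}(h')|^2}W_{h'}(x).$$
Otherwise the pointwise bound gives $Z_{t+1}\ge e^{\gamma D_t+\gamma\lambda(u)}U_{n-1}(0,c')$.

The conditional mean of $Z_{t+1}$ is thus at least $e^{\gamma D_t}V_{h,c'}(x)$. Averaging over $(x,c')$ gives $\mathbb E[Z_{t+1}\mid\mathcal F_t]\ge Z_t$. Hence
$$J_T(\phi,\psi)=\mathbb EZ_T\ge Z_0\ge U_T(0,c(0)).\qquad∎$$

## IV. Structural Results

We first describe the greedy rules. We then prove joint optimality over finite and infinite horizons, and show that the restriction on $\gamma$ is needed.

**Definition 4 (Threshold-type policy).** A scheduler is of *threshold type* if, for each time and channel state, its action is a step function of $|\Delta(t)|$ with finitely many steps, along which the price is non-decreasing and the loss probability is non-increasing. It is *stationary* if these functions do not depend on time.

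**Lemma 3.** If $U(\cdot,c)\in\mathcal G_{k-\gamma}$ for every $c$, then the greedy rule for $U$ is of threshold type. In the Gilbert–Elliott model it transmits exactly when $c=1$ and $|\Delta|>\theta$, for some $\theta\in[\sqrt{\gamma\lambda/k},\sqrt\lambda]$.

*Proof.* The ratio $R=e^{\gamma|\Delta|^2}U(\Delta,c)/U(0,c)$ is continuous and strictly increasing in $|\Delta|$, and $e^{\gamma|\Delta|^2}\le R\le e^{k|\Delta|^2}$. The greedy rule minimizes the affine functions
$$l_u(R)=e^{\gamma\lambda(u)}\big(1+q(c,u)(R-1)\big),$$
so each action is selected on an interval.

Suppose $u$ is selected at $R$ and $u'$ at $R'>R$. If $q(c,u')>q(c,u)$, then $l_{u'}/l_u$ is strictly increasing and is at least $1$ at $R$. This contradicts the choice at $R'$. Hence $q(c,u')\le q(c,u)$. It follows that $\lambda(u')\ge\lambda(u)$, since otherwise $l_{u'}(R)<l_u(R)$.

In the Gilbert–Elliott model, $l_1=e^{\gamma\lambda}l_0$ when $c=0$. When $c=1$, we have $l_0=R$ and $l_1=e^{\gamma\lambda}$. The bounds on $R$ give those on $\theta$. ∎

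**Theorem 1 (Finite horizon).** Let $\gamma<\gamma_T$. Then the Kalman-like estimator and the threshold-type scheduler $\phi^\star$ are jointly optimal:
$$J_T^\star=J_T(\phi^\star,\psi^K)=U_T(0,c(0))<\infty.$$
In the Gilbert–Elliott model, $\phi^\star$ transmits exactly when $c(t)=1$ and $|\Delta(t)|>\theta_t$, where $\sqrt{\gamma\lambda/k_{T-t+1}}\le\theta_t\le\sqrt\lambda$.

If instead $\gamma\ge\gamma_T$ and the channel has outages, then every pair has infinite cost.

*Proof.* Proposition 2 gives the lower bound and (11) attains it. Lemmas 2 and 3 give finiteness and the structure of $\phi^\star$. The last claim is Lemma 1c). ∎

In particular, when $p_{10}>0$ and $p_{01}<1$, the pair studied in [1] is jointly optimal whenever any pair has finite cost.

**Theorem 2 (Infinite horizon).** Suppose that the channel chain is irreducible.

a) Under (6), there are a number $\rho\in[1,\infty)$ and a stationary threshold-type scheduler $\phi^\infty$ such that, for every initial channel state,
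$$\inf_{\phi,\psi}\liminf_{T\to\infty}\frac{\log J_T(\phi,\psi)}{\gamma T}=\lim_{T\to\infty}\frac{\log J_T(\phi^\infty,\psi^K)}{\gamma T}=\frac{\log\rho}{\gamma}.$$
In the Gilbert–Elliott model its threshold lies in $[\sqrt{(1-a)\lambda},\sqrt\lambda]$.

b) If $a+\sigma\sqrt{2\gamma}<1$, then
$$\sup_T\big[\log J_T(\phi^\infty,\psi^K)-\log J_T^\star\big]<\infty.$$

c) If (6) fails and the channel has outages, then $J_T^\star=\infty$ for all sufficiently large $T$.

*Proof.* a) We construct a finite function $U\ge1$ with $\mathcal TU\le\rho U$, where $\rho$ is the growth rate of the finite-horizon optimum.

Let $\mu_n=\min_cU_n(0,c)$. Lemma 2 gives $U_j\ge\mu_j$ everywhere. Applying $\mathcal T^n$ gives $\mu_{n+j}\ge\mu_n\mu_j$. Comparison with never transmitting gives $1\le\mu_n\le(1-\kappa_\infty)^{-nd/2}$. By Fekete's lemma, $\mu_n^{1/n}$ converges to some $\rho\in[1,\infty)$, and $\mu_n\le\rho^n$. Since $J_T^\star\ge\mu_T$ by Theorem 1, no pair has a rate below $\gamma^{-1}\log\rho$.

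Define
$$s_n=\rho^n\min_{0\le j\le n}\mu_j\rho^{-j},\qquad U=\liminf_{n\to\infty}U_n/s_n.$$
Then $s_n\le\mu_n$, so $U\ge1$. Also $s_{n+1}\le\rho s_n$.

If $\varepsilon:=\inf_j\mu_j\rho^{-j}$ is positive, then $\mu_n/s_n\le1/\varepsilon$ for all $n$. If $\varepsilon=0$, then $s_n=\mu_n$ infinitely often. In both cases $\min_cU(0,c)=\liminf_n\mu_n/s_n$ is finite.

Since $F_c(H,K)\ge K$ whenever $H\ge K$, we have
$$U_{n+1}(0,c)\ge\sum_{c'}p_{cc'}U_n(0,c'). \tag{16}$$
It follows that $p_{cc'}U(0,c')\le\rho U(0,c)$ whenever $p_{cc'}>0$. By irreducibility, $U(0,c)$ is finite for every $c$.

For $|z|\le|z'|$, Lemma 2 gives
$$U_n(z,c)\le U_n(z',c)\le e^{(k_\infty-\gamma)(|z'|^2-|z|^2)}U_n(z,c).$$
These inequalities pass to $U$. Thus $U$ is finite everywhere and $U(\cdot,c)\in\mathcal G_{k_\infty-\gamma}$.

Each $F_c$ is continuous and non-decreasing in both arguments, so Fatou's lemma yields
$$\mathcal TU\le\liminf_nU_{n+1}/s_n\le\rho U.$$
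Let $\phi^\infty$ be greedy for $U$ at all times. From (10) and $U\ge1$,
$$J_T(\phi^\infty,\psi^K)\le U(0,c(0))\,\rho^T. \tag{17}$$
This proves optimality. The structure and the threshold bounds follow from Lemma 3 and Lemma 1b).

b) Let $\bar\mu_n=\max_cU_n(0,c)$ and $G(z)=e^{(k_\infty-\gamma)|z|^2}$. Then $U_j\le\bar\mu_jG$. Applying $\mathcal T^n$ and Lemma 5 in the Appendix gives $\bar\mu_{n+j}\le C_0\bar\mu_n\bar\mu_j$. Therefore $\mu_{in}\le(C_0\bar\mu_n)^i$ for all $i\ge1$. Taking $i$th roots and letting $i\to\infty$ shows that $\rho^n\le C_0\bar\mu_n$.

The iterates $U_n$ are non-decreasing in $n$, because $U_1\ge U_0$. By irreducibility, any state leads to any other along a path of length at most $|\mathcal C|$. Applying (16) along such paths gives a constant $\delta>0$ with
$$\mu_{n+|\mathcal C|}\ge\delta\bar\mu_n\ge\delta\rho^n/C_0\qquad\text{for all }n.$$
Hence $\inf_T\mu_T\rho^{-T}>0$. The claim follows from (17) and $J_T^\star\ge\mu_T$.

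c) This follows from Lemma 1b) and c), since $J_T^\star$ is non-decreasing in $T$. ∎

On a lossless channel, always transmitting has finite cost for every $\gamma$. One might expect joint optimality to hold there without restriction, as it does in the risk-neutral problem [7]. The next theorem shows that it fails.

**Theorem 3 (Sharpness).** Take $d=1$, $\sigma=1$, $T=2$, and the Gilbert–Elliott model with $c(t)\equiv1$. For every $\beta>1$ there is $L>1$ with the following property. If
$$A=a=\sqrt{\beta/(2\gamma)},\qquad\lambda=\gamma^{-1}\log L,$$
then $J_2^\star<\inf_\phi J_2(\phi,\psi^K)$ for all sufficiently small $\gamma$. Moreover, $\gamma/\gamma_2\to\beta$ as $\gamma\to0$.

Consequently, for no $\varepsilon>0$ can the hypothesis $\gamma<\gamma_T$ of Theorem 1 be replaced by $\gamma<(1+\varepsilon)\gamma_T$.

*Proof.* Write $L=e^{\beta\delta^2/2}$, with $\delta\in(0,1)$ to be chosen. Let $\psi^\alpha$ produce the same outputs as $\psi^K$, except that it outputs $\alpha$ at time $1$ if no packet arrives. In particular, it still outputs $0$ at time $2$ after two silences.

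By backward induction, the best scheduler for $\psi^\alpha$ has cost
$$j(\alpha)=\int\omega(z)\min\big\{e^{\gamma(z-\alpha)^2}U_1(z),\;LU_1(0)\big\}\,dz,$$
where
$$U_1(z)=\mathbb E\min\big\{e^{(\sqrt{\beta/2}\,z+\sqrt\gamma\,w)^2},\,L\big\}.$$
We must find $\alpha$ with $j(\alpha)<j(0)$.

Fix $|\alpha|<1-\delta$ and let $\gamma\to0$. Then $U_1(0)=1+\gamma+o(\gamma)$. There are two cases for the integrand.

*Case i): $|z|<\delta$.* Here $U_1(z)\to e^{\beta z^2/2}<L$, so the first entry eventually attains the minimum. Also $|z-\alpha|<1$.

*Case ii): $|z|>\delta$.* A Gaussian tail bound gives $U_1(z)=L+o(\gamma)$. The minimum therefore equals $L\big(1+\gamma\min\{(z-\alpha)^2,1\}\big)+o(\gamma)$.

The map $s\mapsto\min\{e^sU_1(z),LU_1(0)\}$ is $L^2$-Lipschitz. So the minima in $j(\alpha)$ and $j(0)$ differ by at most $L^2\gamma(2|z|+1)$. Dominated convergence gives
$$\frac{j(\alpha)-j(0)}{\gamma}\to\Psi(\alpha)-\Psi(0), \tag{18}$$
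where
$$\Psi(\alpha)=\int v(z)\min\{(z-\alpha)^2,1\}\,dz,\qquad v(z)=\omega(z)\min\{e^{\beta z^2/2},L\}.$$

Since $v$ is even and continuous, $\Psi$ is even and twice continuously differentiable, with
$$\Psi''(0)=2\int_{-1}^1v(z)\,dz-4v(1).$$
At $\delta=1$, the function $v$ is proportional to $e^{(\beta-1)z^2/2}$ on $[-1,1]$, so $\Psi''(0)<0$. By continuity we can fix $\delta<1$ for which this remains true. We can then fix $\alpha\in(0,1-\delta)$ with $\Psi(\alpha)<\Psi(0)$. By (18), $j(\alpha)<j(0)$ for all small $\gamma$.

Finally, by (4), $2\gamma_2$ is the smaller eigenvalue of a symmetric $2\times2$ matrix with trace $2+a^2$ and determinant $1$. Thus $2\gamma_2a^2\to1$, and $\gamma/\gamma_2=\beta/(2\gamma_2a^2)\to\beta$. ∎

## V. Conclusion

On channels with outages, a threshold scheduler and the Kalman-like estimator are jointly optimal throughout the range in which the risk-sensitive cost is finite. For irreducible channels this also holds over an infinite horizon, with stationary thresholds. The proof rests on the fact that each value function becomes radially decreasing after division by the exponential factor from (5). Beyond the level $\gamma_T$, a biased estimate can do strictly better on a lossless channel.

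We have not characterized the optimal pair for channels without outages when $\gamma\ge\gamma_T$. Our arguments also require that the sensor know the current channel state, and that a vector source be isotropic. Delayed or hidden channel states, as in [10], [11], remain open under this criterion.

## Appendix

The first lemma collects standard facts about rearrangements.

**Lemma 4.**

a) The convolution of two non-negative radially decreasing functions is radially decreasing. If $g\ge0$ is radially increasing, then so is $v\mapsto\mathbb Eg(v+w)$.

b) Suppose $h$ is locally integrable and $\int_Bh\ge0$ for every $B$. If $r\ge0$ is radially decreasing and vanishes at infinity, and $rh$ is integrable, then $\int rh\ge0$.

c) Let $f$ be Borel, locally bounded and bounded below. Then $(\Phi\circ f)^\#=\Phi\circ f^\#$ for every continuous non-decreasing $\Phi$ on $[\inf f,\infty)$, and
$$\int_Bf^\#=\inf_{\operatorname{vol}S=\operatorname{vol}B}\int_Sf.$$

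d) If in addition $f\ge0$, $M^\top M=m^2I$ and $\operatorname{vol}S=\operatorname{vol}B$, then
$$\int_S\mathbb Ef(Mz+b+w)\,dz\ge\int_B\mathbb Ef^\#(mz+w)\,dz.$$

*Proof.* a) Write each function as an integral of indicators of its superlevel sets. The first claim reduces to the fact that the overlap of two balls does not increase as their centers move apart. The second follows from
$$\mathbb Eg(v+w)=\int_0^\infty\big(1-(\omega*1_{\{g<\ell\}})(v)\big)\,d\ell.$$

b) We have $\int rh=\int_0^\infty\int_{\{r>s\}}h\,dz\,ds$. Up to a null set, each $\{r>s\}$ is a centered ball or is empty.

c) The first identity follows by comparing strict sublevel sets. For the second, add a constant so that $f\ge0$. Then
$$\int_Sf=\int_0^\infty\operatorname{vol}\big(S\setminus\{f<\ell\}\big)\,d\ell\ge\int_0^\infty\big(\operatorname{vol}B-\operatorname{vol}\{f<\ell\}\big)_+\,d\ell=\int_Bf^\#.$$
Let $\ell_0$ be the value of $f^\#$ on the boundary of $B$. For each $\varepsilon>0$ there is a set $S$ of the required volume with $\{f<\ell_0\}\subset S\subset\{f<\ell_0+\varepsilon\}$. For this set the two sides differ by at most $\varepsilon\operatorname{vol}B$.

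d) We use the following case of Riesz's rearrangement inequality [17, Theorem 3.7]. For Borel sets $S_1,S_2$ of finite volume, $\int_{S_1}\int_{S_2}\omega(y-v)\,dy\,dv$ does not decrease when both sets are replaced by centered balls of the same volumes. We claim that, for each $\ell$,
$$\int_S\mathbb P\big(f(Mz+b+w)<\ell\big)\,dz\le\int_B\mathbb P\big(f^\#(mz+w)<\ell\big)\,dz.$$
If $\{f<\ell\}$ has infinite volume, the right integrand equals $1$. Otherwise, for $m>0$, the claim is Riesz's inequality after the substitution $v=Mz+b$. For $m=0$, it holds because a centered ball has the largest Gaussian measure among sets of its volume. Subtract both sides from $\operatorname{vol}B$ and integrate over $\ell\ge0$. ∎

**Lemma 5.** Suppose that $a+\sigma\sqrt{2\gamma}<1$, and let $G(z)=e^{(k_\infty-\gamma)|z|^2}$. Then, for all $n$ and $c$,
$$(\mathcal T^nG)(0,c)\le C_0\,U_n(0,c),\qquad C_0:=\prod_{i=1}^\infty\Big(\frac{1-\kappa_i}{1-\kappa_\infty}\Big)^{d/2}<\infty.$$

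*Proof.* The product converges by Lemma 1b). Run the optimal pair for horizon $n$ from $c(0)=c$. By (10) and (11), it suffices to prove
$$\mathbb E\big[e^{\gamma D_n}G(e(n))\big]\le C_0\,\mathbb Ee^{\gamma D_n}.$$

Condition on the channel path. Split both expectations according to the time $t$ of the last delivery, taking $t=0$ if there is none, and put $j=n-t$. The error restarts from zero at time $t$. So the two contributions are a common factor multiplied, respectively, by
$$\mathbb E\Big[G(\xi_j)\prod_{i=1}^jr_i(\xi_i)e^{\gamma|\xi_i|^2}\Big]\qquad\text{and}\qquad\mathbb E\Big[\prod_{i=1}^jr_i(\xi_i)e^{\gamma|\xi_i|^2}\Big]. \tag{19}$$
Here $\xi$ is a copy of the source (1), and $r_i(z)=e^{\gamma\lambda(u)}q(c(t+i),u)$ for the action $u$ selected at time $t+i$ and error $z$. This is the slope of the minimizing line $l_u$ in Lemma 3. The lower envelope of those lines is concave, so $r_i$ is radially decreasing.

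For $j=0$ the two quantities in (19) are equal, so let $j\ge1$. Define
$$\pi_1(y)=e^{\gamma|y|^2}\omega(y),\qquad\pi_{i+1}(y)=e^{\gamma|y|^2}\int\omega(y-Az)\pi_i(z)\,dz.$$
Each $\pi_i$ has finite mass by Lemma 1, and is a multiple of a centered isotropic Gaussian density. Define also $\chi_1=r_1$ and
$$\chi_{i+1}(y)=r_{i+1}(y)\,\frac{\int\omega(y-Az)\pi_i(z)\chi_i(z)\,dz}{\int\omega(y-Az)\pi_i(z)\,dz}.$$
The fraction averages $\chi_i$ against an isotropic Gaussian law whose variance is fixed and whose mean is a fixed multiple of $A^\top y$. By induction and Lemma 4a), each $\chi_i$ is radially decreasing.

The quantities in (19) equal $\int\pi_j\chi_jG$ and $\int\pi_j\chi_j$. Since $G$ is radially increasing, Chebyshev's inequality for oppositely ordered functions gives
$$\int\pi_j\chi_jG\le\frac{\int\pi_jG}{\int\pi_j}\int\pi_j\chi_j.$$
By (3) and the fixed-point equation for $k_\infty$, we have $\int\pi_jG=(1-\kappa_\infty)^{-jd/2}$. By Lemma 1a), $\int\pi_j=\prod_{i\le j}(1-\kappa_i)^{-d/2}$. Their ratio is at most $C_0$. Summing over $t$ and averaging over channel paths proves the lemma. ∎
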